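# Phase locking and chaos in TCP fluid models with intermediate Drop-Tail buffers at high capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-linear delayed fluid model in which $N$ sets of TCP flows cross separate edge routers and then share a core router, all with intermediate Drop-Tail buffers. Synchronisation in this model has so far been inferred from a formal reduction to phase oscillators. We analyse the delay equations themselves, with all capacities multiplied by a large factor. For almost all round-trip times, however unequal, the threshold for synchronisation is that the core offers less capacity than the edges together. The results hold for all but a vanishing proportion of uncongested initial rates. For Reno and Illinois, under a monotonicity condition on the back-off and for almost every level of cross traffic, solutions converge to one of finitely many exponentially stable periodic solutions. Without cross traffic, this holds for almost every core capacity if $N=2$ or the core is only slightly oversubscribed. For Compound we prove exact frequency locking outside a discrete set of core capacities. Finally, for two sets of Reno or Illinois flows in an explicit open parameter region, we prove that the model also has chaotic solutions.

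## 1 Introduction

The case for intermediate router buffers assumes that TCP flows back off at different times [1]. Raina and Wischik [2] derived a fluid model for such buffers, whose equilibrium is unstable at large windows. A congested router then oscillates, and one wants to know whether the oscillations at different routers lock together.

Han, Hollot, Towsley and Chait [3] studied this question for small buffers by means of weakly coupled oscillators. Malangadan, Raina and Ghosh [4] extended the approach to intermediate buffers and to Compound, Reno and Illinois. They linearise the model of two edge routers and a core, replace its limit cycles by harmonic oscillations, and assume nearly equal round-trip times. Their synchronisation conditions concern the resulting Kuramoto model.

The rigorous results that we know for the fluid model on this topology concern a neighbourhood of the equilibrium [5, 6]. The theory of synchronous oscillations in [7] requires identical delay equations. A separate literature postulates instantaneous back-offs, notably the TCP billiards of Baccelli and Hong [8] and the positive systems of Shorten, Wirth and Leith [9]. Those models are not delay equations.

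We work with the full delay model of [4], allowing any number of edge routers and constant cross traffic at the core. All capacities are proportional to a large number $L$. There is a threshold $\Theta^*$ for the core capacity available to TCP. For almost all round-trip times it equals the total edge capacity. We prove the following for sufficiently large $L$.

1. **Reno and Illinois (Theorem 1).** Below the threshold, all but a vanishing proportion of uncongested initial rates lead to one of finitely many exponentially stable periodic solutions. This requires the monotonicity condition (A). It holds outside a set of Hausdorff dimension zero in each of three one-parameter families, one of which is the two-edge model of [4].
2. **Compound (Theorem 2).** Below the threshold, outside a discrete set of core capacities and a vanishing proportion of uncongested initial rates, the back-off frequencies lock in explicit integer ratios.
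3. **Chaos (Theorem 3).** For two sets of Reno or Illinois flows, under (A) and an explicit open condition, some solutions follow arbitrary sequences in a subshift of positive entropy and never lock.

The main step is to show that, at high capacity, the delay equations behave as pulse-coupled oscillators, in the spirit of [10]. For Reno and Illinois we also obtain Lipschitz estimates that make the infinite-dimensional return map a contraction. Contracting return maps were used for scalar delay equations by Walther [11].

The limiting return map is a piecewise contraction. We treat it by the covering method of Nogueira, Pires and Rosales [12] and Gaivão and Pires [13]. That method needs a subexponential bound on itineraries, which we get from a recurrence argument modelled on the weak dynamical Mordell–Lang theorem [14]. The chaotic solutions come from a topological horseshoe [15], created by overlapping edge and core losses.

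Sections 2 and 3 describe the protocols and the models. Section 4 contains the estimates for the coupled dynamics, and Section 5 the theorems. Section 6 gives an example, and Section 7 summarises the contributions.

## 2 Transport protocols

As in [4], a window $w$ grows by $\alpha w^{k-1}$ per acknowledgement and shrinks by $\beta w$ per loss. The default parameters are as follows.

| Protocol | $\alpha$ | $\beta$ | $k$ |
|---|---|---|---|
| Reno | $1$ | $1/2$ | $0$ |
| Illinois | $10$ | $1/8$ | $0$ |
| Compound | $1/8$ | $1/2$ | $3/4$ |

Set $m$ may have its own $\alpha_m,\beta_m>0$. The exponent $k\in[0,1)$ is common to all sets, so Reno and Illinois may be mixed.

## 3 Fluid models

### 3.1 The delay model

There are $N\ge2$ sets, with round-trip times $\tau_m$ and rates $x_m=w_m/\tau_m$. Write $\tau_*=\min\tau_m$ and $\bar\tau=\max\tau_m$. Edge $m$ has capacity $Lc_m$. The core has capacity $LC$ and carries cross traffic $Lu\ge0$. Put $\Theta=C-u>0$. The *excesses* of the routers are
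$$E_m(t)=x_m(t-\tau_m)-Lc_m,\qquad E_c(t)=\sum_jx_j(t-\tau_j)-L\Theta .$$
With $a_m=\alpha_m\tau_m^{k-2}$, the model is
$$\dot x_m(t)=x_m(t-\tau_m)\Big(a_mx_m(t)^{k-1}\big(1-P_m(t)\big)-\beta_mx_m(t)P_m(t)\Big),\tag{1}$$
$$P_m=q\Big(1+\frac{E_m}{Lc_m}\Big)+q\Big(1+\frac{E_c}{LC}\Big),\qquad q(r)=\frac{(1-r^{-b})^+}{b}.$$
The burstiness $b\ge1$ may differ between routers. The function $q$ is Lipschitz, and $q(1+e)=e^++O(e^2)$. For $N=2$ and $u=0$, this is the coupled intermediate-buffer model of [4].

The set of uncongested scaled rates is
$$\mathcal U=\Big\{z:\ 0<z_m<c_m,\ \sum_m z_m<\Theta\Big\}.$$
A solution *starts $\varepsilon$-near $z$* if its continuous initial history on $[-\bar\tau,0]$ stays within $\varepsilon L$ of $Lz$.

In the solutions below, a router drops packets only during widely separated intervals of length at most $2\bar\tau$. We call these *episodes*. An episode begins when the excess rises to zero.

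### 3.2 The high-capacity limit

Put $z=x/L$ and $s=t/L^{1-k}$. We shall derive the following *limit system* from (1). Between events, $dz_m/ds=a_mz_m^k$. An *edge event* occurs when $z_m=c_m$, and a *core event* when $\sum z_m=\Theta$.

For $k=0$, put $A=\sum a_m$. An edge event lowers $z_m$ by $g_m$, and a core event replaces each $z_m$ by $f_m(z_m)$, where
$$g_m=c_m\big(1-e^{-\alpha_m\beta_m/2}\big),\qquad f_m(z)=ze^{-\kappa_mz},\qquad \kappa_m=\frac{\beta_mA\tau_*^2}{2C}.\tag{2}$$
For $0<k<1$, an event resets to zero every set that uses the router. Growth then resumes along the strictly increasing solution.

Trajectories are left-continuous. A core event at which some $z_m=c_m$ is a *tie*, and we let the core act alone there.

Let $\zeta_m(s;z_m)$ be the trajectory of set $m$ with the core removed. It is eventually periodic, with period $T_m=g_m/a_m$ if $k=0$ and $T_m=c_m^{1-k}/((1-k)a_m)$ otherwise. Define
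$$\Theta^*=\inf_{z\in\prod[0,c_m]}\ \sup_{s>0}\ \sum_m\zeta_m(s;z_m).$$
If the numbers $1/T_m$ are rationally independent, Kronecker's theorem gives $\Theta^*=\sum c_m$. This holds for almost all round-trip times.

If $\Theta<\Theta^*$, the wait for a core event is uniformly bounded. Indeed, for each $z$ the sum exceeds $\Theta$ at some time which is not a jump time. The same time works for nearby $z$, and the box is compact.

### 3.3 Assumptions for Reno and Illinois

For $k=0$ we use the condition
$$\kappa_m\min(c_m,C)<1\quad\text{for all }m.\tag{A}$$
It makes $f_m$ increasing on the attainable rates. If all sets use Reno, it holds when every $c_m<4C/N$, and always when $N\le3$. If all use Illinois, it holds when every $c_m<1.6\,C/N$.

We consider three families with parameter $\Theta$. All quantities not said to vary are fixed.

- **(I)** $N$ is arbitrary and the cross traffic $u>0$ varies.
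- **(II)** $N=2$, $u=0$, and $C$ varies.
- **(III)** $N$ is arbitrary, $u=0$, and $C$ varies in $(\sum c_m-\varepsilon_0,\sum c_m)$. The number $\varepsilon_0>0$ depends on the other parameters and is fixed in Lemma 2.

A value $\Theta$ is *admissible* if $0<\Theta<\Theta^*$ and (A) holds.

## 4 Coupled dynamics

In this section $k=0$. Positive constants $K,\gamma$, and those implied by $O(\cdot)$, may change from line to line but never depend on $L$. Inequalities between vectors are coordinatewise. We use the notation
$$|v|^2=\sum_m v_m^2/a_m,\qquad \rho_m=a_m/A,\qquad \Pi(v)=v+\rho\Big(\Theta-\sum_m v_m\Big).$$
The linear part $\Pi_0$ of $\Pi$ is the orthogonal projection, in this norm, onto $\{\sum v_m=0\}$. For $n\in\mathbb N_0^N$, let $n\circ g=(n_mg_m)_m$.

### 4.1 The return map of the limit system

**Lemma 1.** *Suppose the trajectory from $z\in\mathcal U$ has a core event. The state at the first one is $\Pi(z-n\circ g)$, where $n_m$ counts the preceding events at edge $m$. This $n$ is the unique minimiser of $n\cdot g$ subject to $\Pi(z-n\circ g)\le c$. If there is no tie, $n$ is locally constant in $z$.*

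*Proof.* With the core removed, the count $n_m(s)$ is the least $i\ge0$ with $z_m+a_ms-ig_m\le c_m$. Put $s_n=(\Theta-\sum z_m+n\cdot g)/A$, so that $\Pi(z-n\circ g)=z+as_n-n\circ g$.

If $n$ satisfies the constraint, then $n\ge n(s_n)$, so the load at $s_n$ is at least $\Theta$. Hence the first core time $T$ is at most $s_n$. Also $T=s_{n(T)}$, and $n(T)$ satisfies the constraint. If $n$ satisfies it and $s_n=T$, then $n\ge n(T)$ and $n\cdot g=n(T)\cdot g$, so $n=n(T)$.

Without a tie, the minimiser satisfies the constraint strictly. The finitely many other vectors with no larger value of $n\cdot g$ violate it. Both conditions are open. ∎

The map $R$ from one core event to the next therefore has the branches
$$F_n(z,\Theta)=\Pi\big(f(z)-n\circ g\big).$$

Fix one of the families and a compact interval $J$ of admissible values. Waiting times are bounded, so the counts lie in a finite set $\mathcal N$. A core event lowers the load by an amount bounded below, so the time to the next one is also bounded below. Thus, for some $\eta>0$, every image under $R$ lies in the compact set
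$$\mathcal X=\Big\{(z,\Theta):\ \Theta\in J,\ \sum z_m=\Theta,\ \eta\le z_m\le c_m\Big\}.$$

Write $f_m(z)=C\bar f_m(z/C)$, where $\bar f_m(\xi)=\xi e^{-\bar\kappa_m\xi}$ and $\bar\kappa_m=\kappa_mC$ is independent of $C$. On $\mathcal X$, the ratio $z_m/C$ lies in a compact subinterval of $(0,\min(1,1/\bar\kappa_m))$.

In Lemma 2 and Steps 1–5 of Proposition 3, we keep $\bar f_m$ on a slightly larger such interval and extend it by its tangent lines. This leaves $F_n$ unchanged near $\mathcal X$. For a word $\omega$ over $\mathcal N$, let $F_\omega$ be the corresponding composition.

**Lemma 2.** *There is $\lambda<1$ such that every $F_n(\cdot,\Theta)$ is a $\lambda$-contraction of $\mathbb R^N$. Moreover $|\partial_\Theta F_\omega|\le K$ for all words. For all sufficiently long words, every coordinate of $\partial_\Theta F_\omega$ is at least $\gamma$.*

*Proof.* Put $D_m=\bar f_m'(\xi)$ and $e_m=\bar f_m(\xi)-\xi\bar f_m'(\xi)$. On the retained interval,
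$$D_m>0,\qquad e_m>0,\qquad D_m+e_m=e^{-\bar\kappa_m\xi}\big(1-\bar\kappa_m\xi(1-\xi)\big)\le\lambda<1.$$
Outside it, $D_m$ and $e_m$ keep their endpoint values. This proves contraction.

Along a word, the derivative $y$ with respect to $\Theta$ starts at zero and evolves by
$$y'=v+\rho\Big(1-\sum v_m\Big).$$
Here $v_m=D_my_m$ in family (I), and $v_m=D_my_m+e_m$ in (II) and (III). Always $\sum y'_m=1$.

Suppose $y\ge0$ and $\sum y_m\le1$. In (I) we have $\sum v_m\le\lambda$, so $y'_m\ge(1-\lambda)\rho_m$. In (II) we have $0\le v_m\le\lambda$, so
$$y_1'=\rho_2v_1+\rho_1(1-v_2)\ge(1-\lambda)\rho_1,$$
and likewise for $y_2'$. Induction settles these two families.

In (III), the retained intervals can be taken within $O(\varepsilon_0)$ of $\xi^0_m=c_m/\sum c_j$. With coefficients frozen at $\xi^0$, the recursion is an affine contraction. Its fixed point satisfies $(1-D_m)y_m=e_m+\rho_m\Lambda$ for some $\Lambda$, and $\sum y_m=1$.

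Since $\bar f_m(\xi)<\xi$, we have $e_m/(1-D_m)<\xi_m^0$. Summing gives $\Lambda>0$, so the fixed point is strictly positive. The true recursion is an $O(\varepsilon_0)$ perturbation of this contraction. Both claims follow when $\varepsilon_0$ is small. ∎

**Proposition 3.** *For all $\Theta\in J$ outside a closed set of Hausdorff dimension zero, $R$ has finitely many periodic orbits. They have no ties, and every orbit converges to one of them. The set $\mathcal Z\subset\mathcal U$ of points whose trajectory has a tie is relatively closed and Lebesgue null.*

*Proof.* Let $h_{n,m}=(F_n)_m-c_m$ for $n\in\mathcal N$, and let $S\subset\mathcal X$ be the set where one of these functions vanishes. Let $\mathcal X_n$ be the closure of the part of $\mathcal X$ where $R$ uses branch $n$. By Lemma 1, a point outside $S$ belongs to exactly one $\mathcal X_n$.

A *chain* at $\Theta$ is a sequence $(z^i,n^i)_{i\ge0}$ with $(z^i,\Theta)\in\mathcal X_{n^i}$ and $z^{i+1}=F_{n^i}(z^i,\Theta)$. Chains form a compact shift-invariant set, and include the orbits of $R$ in $\mathcal X$.

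*Step 1: a countable exceptional set.* The fixed point of $F_\omega(\cdot,\Theta)$ is $z_\omega(\Theta)=\lim_i F_\omega^i(0,\Theta)$. By Lemma 2, $h_{n,m}(z_\omega(\Theta),\Theta)$ is strictly increasing in $\Theta$. So the set $\mathcal B_0$ of parameters at which one of these quantities vanishes is countable.

*Step 2: visits to $S$ are rare.* Fix $\Theta_0\notin\mathcal B_0$ and $\varepsilon>0$. We claim that, for some $\ell$, every chain at $\Theta_0$ has at most $\varepsilon\ell$ of its first $\ell$ points in $S$.

Otherwise, a limit of empirical measures gives a shift-invariant probability $\mu$ on chains that charges the closed set $\{z^0\in S\}$. Let $\nu$ be the law of $z^0$. Then $\nu(h=0)>0$ for some $h=h_{n,m}(\cdot,\Theta_0)$.

Let $\mathcal O$ be the open box on which $f$ was left unchanged. Among the connected embedded analytic submanifolds $M\subset\mathcal O$ with $\nu(M\cap\{h=0\})>0$, choose one of least dimension. The box itself is a candidate.

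The zeros of a non-zero analytic function on a connected analytic manifold are covered by countably many analytic submanifolds of lower dimension. Minimality therefore gives $h\equiv0$ on $M$. It also shows that an analytic function on a connected open part of $M$ vanishes identically if its zeros have positive $\nu$-measure.

Choose $z_0\in M$ in the support of $\nu|_M$. Choose a neighbourhood $V$ of $z_0$ in which $M\cap V$ is connected and is the zero set of an analytic map $H$. Make $\operatorname{diam}V$ smaller than the distance from the chain points to the complement of $\mathcal O$. Take $r$ with $\bar B(z_0,2r)\subset V$, and put $Q=M\cap B(z_0,r)$.

By Poincaré recurrence, there are arbitrarily long words $\omega$ such that, with positive $\mu$-probability, a chain starts in $Q$, follows $\omega$, and is then in $Q$ again. By contraction, the intermediate images of $V$ stay in $\mathcal O$, so $F_\omega$ is analytic on $V$. If $\omega$ is long enough, $F_\omega(V)\subset B(z_0,2r)$.

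Now $H\circ F_\omega$ vanishes on a subset of $M\cap V$ of positive measure, hence on all of it. Thus $F_\omega$ maps the complete set $M\cap\bar B(z_0,2r)$ into itself. Its fixed point lies in $M$, where $h=0$. This contradicts $\Theta_0\notin\mathcal B_0$.

*Step 3: counting words.* Chains branch only in $S$. So the chains at $\Theta_0$ from a given point begin with at most $|\mathcal N|^{\varepsilon\ell}$ different words of length $\ell$. Because the $\mathcal X_n$ are closed, nearby points and parameters produce no further words. By compactness, the same bound holds for every subset of $\mathcal X$ of small enough diameter whose parameters are close enough to $\Theta_0$.

Let $I$ be a small interval around $\Theta_0$. The endpoints of the chains that follow a given word of length $i$, at parameters in $I$, form a set of diameter at most $K(\lambda^i+|I|)$. Thus each long word has at most $|\mathcal N|^{\varepsilon\ell}$ extensions by $\ell$ letters. Altogether, $O(|\mathcal N|^{\varepsilon i})$ words of length $i$ occur over $I$.

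*Step 4: covering the bad parameters.* Let $\mathcal B$ consist of those $\Theta$ for which, for every $i$, some chain has its $i$th point in $S$. This set is closed. If $\Theta\in\mathcal B\cap I$, then for one of the words just counted and some $(n,m)$,
$$\big|h_{n,m}(F_\omega(0,\Theta),\Theta)\big|\le K\lambda^i.$$
By Lemma 2, this confines $\Theta$ to an interval of length $K\lambda^i$. Hence
$$\dim_H(\mathcal B\cap I)\le\varepsilon\log|\mathcal N|/\log(1/\lambda).$$
Countably many such intervals $I$ cover $J\setminus\mathcal B_0$, and $\varepsilon$ was arbitrary. So $\dim_H\mathcal B=0$.

*Step 5: periodicity.* Let $\Theta\notin\mathcal B$. For some $i$, the $i$th points of all chains form a compact $R$-invariant set $Y$ disjoint from $S$. There is $r>0$ such that points of $Y$ within distance $r$ use the same branch. Their orbits then use the same branches for ever and approach each other geometrically.

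Every orbit in $Y$ has two points within $r$, so it converges to a periodic orbit. Distinct periodic points are more than $r$ apart, so there are finitely many. They have no ties because $Y$ avoids $S$.

*Step 6: the set $\mathcal Z$.* Small balls around a periodic orbit are mapped into one another without ties. A trajectory without ties enters these balls, and by Lemma 1 so do nearby trajectories. Thus $\mathcal Z$ is relatively closed.

If $D$ is a positive diagonal matrix, $\Pi_0D$ is invertible on $\{\sum v_m=0\}$, since $\Pi_0Dv=0$ forces $v$ to be a multiple of $D^{-1}a$. By (A), for prescribed counts, the state at any given core event is therefore a submersion of the starting point into $\{\sum z_m=\Theta\}$. A first tie thus confines the starting point to one of countably many hypersurfaces. ∎

### 4.2 The return map of the delay model

Call a history $\psi$ on $[-\bar\tau,0]$ *flat* if it is $C^1$ and $|\dot\psi_m-a_m|\le L^{-1/2}$ for each $m$. We compare histories in the norm
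$$\|\psi\|_L=|\psi(0)|+L^{3/2}\max|\dot\psi|.$$
The weight is needed because an episode amplifies differences in slope by a factor of order $L$. The next lemma shows that loss-free growth more than compensates.

**Lemma 4 (growth).** *Let $x,\tilde x$ solve $\dot x(t)=a\,x(t-\tau)/x(t)$ for $t\ge0$, with histories in $[\gamma L,KL]$ that differ by at most $\Delta$. Let $t,\tilde t\in[2\tau,KL]$ and $\Delta'=\Delta+|\tilde t-t|$. Then*
$$x(t)=x(0)+at+O(1),\qquad \dot x(t)=a+O(L^{-1}),$$
$$\tilde x(\tilde t)-x(t)=\tilde x(0)-x(0)+a(\tilde t-t)+O(\Delta'L^{-1}),$$
$$\dot{\tilde x}(\tilde t)-\dot x(t)=O(\Delta'L^{-2}).$$

*Proof.* We have $0<\dot x\le K$ for $t\ge0$. For $t\ge\tau$,
$$\dot x(t)=a-\frac a{x(t)}\int_{t-\tau}^t\dot x.\tag{3}$$
This gives the first line. Differentiating (3) gives $\ddot x=O(L^{-2})$ for $t\ge2\tau$.

The difference $\delta=\tilde x-x$ obeys $|\dot\delta(t)|\le KL^{-1}(|\delta(t)|+|\delta(t-\tau)|)$. By Gronwall's inequality, $\delta=O(\Delta)$ and $\dot\delta=O(\Delta/L)$ on $[0,KL]$. Subtracting the two copies of (3) improves this to $\dot\delta=O(\Delta/L^2)$ for $t\ge\tau$. The remaining estimates follow by integration. ∎

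We also need a crude bound. Suppose the history at time $0$ is flat, the rates are of order $L$, and no excess is positive. Then
$$\gamma L\le x_j\le KL,\qquad \dot x_j\le K,\qquad LP_j\le K\qquad\text{on }[0,3\bar\tau].\tag{4}$$
To see this, use
$$\frac d{dt}\log x_j=\frac{a_jx_j(t-\tau_j)(1-P_j)}{x_j^2}-\beta_jx_j(t-\tau_j)P_j\tag{5}$$
in steps of length $\tau_*$. The earlier bound on $\dot x$ keeps the excesses below $K$ during the next step, so $LP_j\le K$. Then (5) gives $x_j\ge\gamma L$, and (1) gives $\dot x_j\le K$. The argument is unchanged if some loss terms are deleted.

Now fix one router. Let $LC_r$ be its capacity, $E$ its excess and $p$ its loss probability. Over the sets that use it, let $\sigma$ be the least $\tau_j$ and $A_r$ the sum of the $a_j$. Put
$$f^r_j(z)=z\exp\big(-\beta_jA_r\sigma^2z/(2C_r)\big).$$
For the core this is $f_j$. For edge $m$ it satisfies $f_m^r(c_m)=c_m-g_m$.

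**Lemma 5 (episode).** *Consider (1) for the users of this router, with all other losses deleted. Suppose the history $\psi$ is flat, $E(0)=0$, and $z_j=\psi_j(0)/L\in[\gamma,K]$. Then $p>0$ on $(0,\sigma]$ and $p=0$ on $[t_1,3\bar\tau]$, where $t_1=\sigma+KL^{-1/2}$. On $[2\bar\tau,3\bar\tau]$,*
$$x_j=Lf_j^r(z_j)+O(L^{1/2}).\tag{6}$$
*If $\tilde\psi$ is another such history and $\Delta=\|\tilde\psi-\psi\|_L$, then on the same interval*
$$\tilde x_j-x_j=L\big(f_j^r(\tilde z_j)-f_j^r(z_j)\big)+O(\Delta L^{-1/2}).\tag{7}$$

*Proof.* On $[0,\sigma]$, all delayed values come from the flat history. So $x_j(t-\tau_j)=Lz_j+O(1)$ and
$$Lp(t)=\frac{A_rt}{C_r}\big(1+O(L^{-1/2})\big).$$
By (4), the first term in (5) is $O(L^{-1})$. Therefore, on $[0,\sigma]$,
$$\log\frac{x_j(t)}{Lz_j}=-\frac{\beta_jz_jA_rt^2}{2C_r}\big(1+O(L^{-1/2})\big)+O(L^{-1}).$$
Apply this to a set with $\tau_j=\sigma$, and use $\dot x\le K$ for all sets. For $0\le s\le3\bar\tau-\sigma$ we get
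$$E(\sigma+s)\le K-\gamma L\min(s,\sigma)^2 .$$
So losses stop by $t_1$. After time $\sigma$, equation (5) changes $\log x_j$ by only $O(L^{-1/2})$. This proves (6).

Write $\delta$ for differences between the two solutions. From (1) and (4),
$$|\delta\dot x_j(t)|\le K\big(L^{-1}+Lp+L\tilde p\big)\big(|\delta x_j(t)|+|\delta x_j(t-\tau_j)|\big)+KL^2|\delta p|.\tag{8}$$
We have $\delta E(0)=0$, and $\delta\dot x=O(\Delta L^{-3/2})$ on the history. So $\delta p=O(\Delta L^{-5/2})$ on $[0,\sigma]$. There, (8) gives $\delta x=O(\Delta)$ and
$$|\delta\dot x(t)|\le K\Delta(t+L^{-1/2}).$$

For $t\in[\sigma,t_1]$, every delayed time $t-\tau_j$ is at most $KL^{-1/2}$. Integrating the last bound gives $\delta E=O(\Delta/L)$, so $\delta p=O(\Delta L^{-2})$. After $t_1$ both losses vanish. Hence (8) gives $\delta x=O(\Delta)$ throughout.

Now subtract the two copies of (5). The first terms differ by $O(\Delta L^{-2})$. On $[0,\sigma]$,
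$$\delta\big(x_j(t-\tau_j)p(t)\big)=(\tilde z_j-z_j)A_rt/C_r+O(\Delta L^{-3/2}).$$
On $[\sigma,t_1]$ this difference is $O(\Delta/L)$, and afterwards it is zero. Thus, for $t\ge t_1$,
$$\log\frac{\tilde x_j(t)}{x_j(t)}=\log\frac{f^r_j(\tilde z_j)}{f^r_j(z_j)}+O(\Delta L^{-3/2}).$$
The first term on the right is $O(\Delta/L)$, and $\Delta=O(L)$. Exponentiating and using (6) gives (7). ∎

Let $\Sigma$ be the set of flat histories with $E_c(0)=0$. It is complete for $\|\cdot\|_L$.

**Lemma 6 (return).** *Let $z^0>0$ be the state at a core event, and let $R(z^0)=F_n(z^0)$ be the state at the next one. Suppose neither event is a tie. There are a ball $V$ around $z^0$ and $\lambda<1$ with the following properties for large $L$.*

*If $\psi\in\Sigma$ and $z=\psi(0)/L\in V$, the solution of (1) has a core episode and then exactly $n_m$ episodes at edge $m$. It next returns to $\Sigma$, at a time $t(\psi)$ and with history $\mathcal R\psi$, where*
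$$\mathcal R\psi(0)=LF_n(z)+O(L^{1/2}),\qquad t(\psi)=\frac LA\Big(\Theta-\sum f_m(z_m)+n\cdot g\Big)+O(L^{1/2}).$$
*For two such histories, with $\Delta=\|\tilde\psi-\psi\|_L$,*
$$\|\mathcal R\tilde\psi-\mathcal R\psi\|_L\le(\lambda+KL^{-1/2})\Delta,\qquad |t(\tilde\psi)-t(\psi)|\le K\Delta.$$

*Proof.* Since $|f_m'|<1$ on $(0,\infty)$, we may assume $|f_m'|\le\lambda<1$ on $V$. Because $z^0<c$, the bound (4) excludes edge losses on $[0,3\bar\tau]$. So Lemma 5 describes the core episode.

From time $3\bar\tau$, delete the core loss. Also delete the loss at edge $m$ once it has had $n_m$ episodes. We justify both deletions at the end. The sets now evolve independently.

Fix $m$ and put $d_m=L(f_m(\tilde z_m)-f_m(z_m))$. Let $t^0=\tilde t^0=3\bar\tau$. Let $t^i,\tilde t^i$ be the times $3\bar\tau$ after the start of the $i$th edge episode. We claim that $|\tilde t^i-t^i|\le K\Delta$ and, for $s\in[-\bar\tau,0]$,
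$$\begin{aligned}x_m(t^i+s)&=L\big(f_m(z_m)-ig_m\big)+a_mt^i+O(L^{1/2}),\\ \tilde x_m(\tilde t^i+s)-x_m(t^i+s)&=d_m+a_m(\tilde t^i-t^i)+O(\Delta L^{-1/2}).\end{aligned}\tag{9}$$
For $i=0$ this is Lemma 5.

Assume it for $i$. The next episodes begin a time of order $L$ later, at times $\theta,\tilde\theta$ with $x_m(\theta-\tau_m)=\tilde x_m(\tilde\theta-\tau_m)=Lc_m$. Lemma 4 gives
$$0=d_m+a_m(\tilde\theta-\theta)+O\big(\Delta L^{-1/2}+|\tilde\theta-\theta|/L\big).$$
So $|\tilde\theta-\theta|\le K\Delta$ and $d_m+a_m(\tilde\theta-\theta)=O(\Delta L^{-1/2})$. By Lemma 4 again, the histories at $\theta$ and $\tilde\theta$ are flat and differ by $O(\Delta L^{-1/2})$ in $\|\cdot\|_L$. Lemma 5 now gives (9) for $i+1$.

After the last edge episode the core excess increases. Let $t,\tilde t$ be the times at which it reaches zero. Lemma 4 and (9) give flatness at these times and the formulae for $t$ and $\mathcal R\psi(0)$. They also give
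$$\tilde x_m(\tilde t+s)-x_m(t+s)=d_m+a_m(\tilde t-t)+O\big(\Delta L^{-1/2}+|\tilde t-t|/L\big).$$
Put $s=-\tau_m$ and sum over $m$. The left side vanishes, so $\tilde t-t=-\sum d_m/A+O(\Delta L^{-1/2})$.

The final values therefore differ by $\Pi_0d+O(\Delta L^{-1/2})$, and $|\Pi_0d|\le\lambda\Delta$. By Lemma 4, the final slopes differ by $O(\Delta L^{-2})$. This proves the Lipschitz estimates.

It remains to check that the deleted losses vanish. Let $z(s)$, $0\le s\le T$, be the limit trajectory from $f(z^0)$ to the next core event. Choose $s_0<T$ later than all its edge events. On $[0,s_0]$ its load is at most $\Theta-\gamma$.

Given $\varepsilon>0$, take $V$ small and $L$ large. Every constructed edge episode then lies within $\varepsilon L/2$ of its limiting time. Hence
$$x_m(Ls-\tau_m)\le Lz_m\big((s-\varepsilon)^+\big)+K\varepsilon L\qquad(3\bar\tau/L\le s\le s_0).$$
For small $\varepsilon$, the core excess is thus negative up to $Ls_0$. It then increases, so $t$ is its first zero. Finally, in its last growth phase, $x_m\le LR(z^0)_m+K\varepsilon L<Lc_m$. ∎

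The same proof, without the initial core episode, applies to a point $z\in\mathcal U$ whose first core event is not a tie. A solution starting $\varepsilon$-near $z$ reaches $\Sigma$ with scaled rates within $O(\varepsilon+L^{-1/2})$ of that event. The arrival time and history depend Lipschitz continuously on the initial history in the uniform norm.

## 5 Synchronisation

### 5.1 Reno and Illinois

**Theorem 1.** *Let $k=0$ and consider one of the families (I)–(III). For every admissible $\Theta$ outside a relatively closed set of Hausdorff dimension zero, the following hold.*

*(a) The map $R$ has finitely many periodic orbits. For all large $L$, each gives an orbitally exponentially stable periodic solution of (1). This solution has one episode for each event of the limit orbit. Its period is $LT+O(L^{1/2})$, where $T$ is the period of the limit trajectory.*

*(b) There is a relatively closed null set $\mathcal Z\subset\mathcal U$ with this property. For each compact $\mathcal C\subset\mathcal U\setminus\mathcal Z$ there are $\varepsilon,L_0>0$ such that, for $L\ge L_0$, every solution starting $\varepsilon$-near a point of $\mathcal C$ converges exponentially to a time translate of one of these periodic solutions.*

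*Proof.* Cover the admissible values by a locally finite family of compact intervals, and apply Proposition 3 to each.

Let $z^1,\dots,z^j$ be a periodic orbit of $R$, indexed cyclically. For small $r$, put
$$\Sigma_i=\{\psi\in\Sigma:\ |\psi(0)/L-z^i|\le r\}.$$
These sets are closed, and they contain suitable linear histories. By Lemma 6, for large $L$ the map $\mathcal R$ is a contraction from $\Sigma_i$ into $\Sigma_{i+1}$. The fixed point of $\mathcal R^j$ gives a periodic solution. Its scaled rates on $\Sigma_i$ are $z^i+O(L^{-1/2})$, which gives the period.

For any solution that enters $\Sigma_i$, the histories at returns and the times between returns converge geometrically. The accumulated time offset therefore converges. For fixed $L$, equation (1) is Lipschitz along these solutions, so the solution converges exponentially to a translate of the periodic one.

Apply the remark after Lemma 6 at a point in a growth phase of the periodic solution. A full neighbourhood in $C([-\bar\tau,0],\mathbb R^N)$ is mapped Lipschitz continuously into some $\Sigma_i$. This proves orbital exponential stability, and hence (a).

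If $z\notin\mathcal Z$, its limit trajectory has no ties and comes within $r/2$ of a periodic point after finitely many core events. By the same remark and finitely many applications of Lemma 6, solutions starting near $z$ enter some $\Sigma_i$. Compactness of $\mathcal C$ gives (b). ∎

Call a periodic solution *in phase* if it has core episodes but no edge episodes, so that all sets always back off together.

**Corollary.** *Let $k=0$, and let $(z^*,T)$ be the unique positive solution of*
$$z^*_m\big(1-e^{-\kappa_mz^*_m}\big)=a_mT,\qquad\sum z_m^*=\Theta.$$
*If $z^*<c$, then for all large $L$ equation (1) has an orbitally exponentially stable in-phase solution of period $LT+O(L^{1/2})$. If $z^*_m>c_m$ for some $m$, none of the solutions in Theorem 1 is in phase.*

*Proof.* The function $z(1-e^{-\kappa z})$ increases from $0$ to $\infty$, which gives existence and uniqueness. The equations say that $F_0(z^*)=z^*$. If $z^*<c$, this is a fixed point of $R$ without a tie, and the proof of Theorem 1(a) applies. Conversely, a periodic orbit without edge events is a fixed point of $F_0$, by contraction. ∎

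*Discussion.* By Theorem 1(b), the proportion of constant uncongested initial histories that lock tends to one as $L\to\infty$.

If $\Theta>\sum c_m$, Lemmas 4 and 5 give $x_m\le Lc_m+O(1)$ for all time after an uncongested start. For large $L$, the core then never drops a packet and the sets do not interact. So the threshold is sharp whenever $\Theta^*=\sum c_m$.

In the phase model of [4], a synchronised state of frequency $\Omega$ is stable only if $\cos(\Omega\tau)<0$. This criterion does not carry over to (1). For two identical sets with $u=0$ and $C<2c_1$, the corollary gives a stable in-phase solution with $\Omega\tau=O(1/L)$.

### 5.2 Compound

Let $T$ be the time of the first core event of the limit system started at $z=0$. Call $\Theta\in(0,\Theta^*)$ *regular* if $T$ is not a multiple of any $T_m$. Since waiting times are bounded, each compact subinterval of $(0,\Theta^*)$ contains only finitely many irregular values.

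**Theorem 2.** *Let $0<k<1$, $N\ge2$ and $u\ge0$, and let $\Theta$ be regular. There is a null set $\mathcal Z\subset\mathcal U$ such that, for each compact $\mathcal C\subset\mathcal U\setminus\mathcal Z$, the following holds for some $\varepsilon>0$ and all large $L$.*

*Every solution starting $\varepsilon$-near a point of $\mathcal C$ has infinitely many core episodes. Between any two consecutive ones, edge $m$ has exactly $\lfloor T/T_m\rfloor$ episodes. Measured from the earlier core episode, the $i$th of these begins at time $L^{1-k}(iT_m+o(1))$, and the later core episode begins at time $L^{1-k}(T+o(1))$. The errors tend to zero as $L\to\infty$, uniformly over all cycles.*

*Proof.* We need counterparts of Lemmas 4 and 5, without the Lipschitz estimates. The variable $Y=x^{2-k}$ satisfies
$$\dot Y=(2-k)\,x(t-\tau)\big(a(1-P)-\beta PY\big).\tag{10}$$
If the history is at most $KL$, then $Y$ increases by $O(L)$ in bounded time. In particular, a rate of order $L$ increases by $O(L^k)$.

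*Growth.* Put $\vartheta=x^{1-k}/((1-k)a)$. Without losses, $x$ increases and $\dot\vartheta=x(t-\tau)/x(t)$. After a loss-free time $\tau$ we have $\dot\vartheta\le1$. After a loss-free time $2\tau$ it follows that
$$\big(1+\tau/\vartheta(t-\tau)\big)^{-1/(1-k)}\le\dot\vartheta(t)\le1.$$
So $\dot\vartheta=1-o(1)$ if the initial rate tends to infinity with $L$. This is the growth law of the limit system.

*An episode.* Suppose one router's excess reaches zero at time $0$ after such growth, with its users' rates of order $L$. Delete the other losses. The users' slopes on $[-\bar\tau,0]$ are of order $L^k$. With $\sigma$ and $p$ as before, $p(t)\ge\gamma L^{k-1}t$ on $[0,\sigma]$.

On $[\sigma/2,\sigma]$, equation (10) therefore gives $\dot Y_j\le KL-\gamma L^kY_j$. Hence $Y_j(\sigma)=O(L^{1-k})$, and $Y_j=O(L)$ on $[\sigma,4\bar\tau]$. All users have rates $o(L)$ on this interval, so losses have stopped by time $2\bar\tau$.

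For a lower bound, note that the excess is at most $KL^k$ on $[0,4\bar\tau]$. Thus $p\le KL^{k-1}$, and (10) gives $\dot Y_j>0$ whenever $Y_j\le\gamma L^{1-k}$. So $Y_j\ge\gamma L^{1-k}$ throughout. Growth therefore resumes with $\vartheta_j\to\infty$ and $\vartheta_j=o(L^{1-k})$. This is the reset of the limit system.

*Iteration.* Consider a limit trajectory up to a core event that is not a tie. All rates at that event are positive, because the load needs a positive time to recover from an edge event. Delete losses as in Lemma 6. The growth and episode estimates reproduce the edge events and the core event at their limiting times, up to $o(L^{1-k})$ and the error in the starting point.

The last two paragraphs of the proof of Lemma 6, with time scale $L^{1-k}$, show that the deleted losses vanish. No edge loses packets during the core episode, since there is no tie and rates rise by only $O(L^k)$.

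Each core episode resets all sets, with errors that do not depend on earlier cycles. Regularity says that the trajectory from $0$ has no tie. So the argument repeats for ever.

Let $\mathcal Z$ be the set of starting points whose first core event is a tie. At the $i$th peak of set $m$, the time $s$ is determined by $z_m$, and a tie requires $\sum_{j\ne m}\zeta_j(s;z_j)=\Theta-c_m$. Each map $z_j\mapsto\zeta_j(s;z_j)$ is injective on $(0,c_j)$. By Fubini's theorem, $\mathcal Z$ is null. Compactness of $\mathcal C$ completes the proof. ∎

*Discussion.* The back-off frequencies are exactly proportional to the integers $1+\lfloor T/T_m\rfloor$, independently of the starting point. For Compound we do not prove convergence to a single periodic solution.

### 5.3 Solutions that never lock

Let $k=0$ and $N=2$. The first coordinate of the branch without edge events is
$$G(v)=\rho_2f_1(v)+\rho_1\big(\Theta-f_2(\Theta-v)\big).$$

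**Theorem 3.** *Let $k=0$ and $N=2$, and assume (A). Suppose that some $v$ satisfies*
$$\max(\Theta-c_2,\ c_1-\rho_2g_1)<v<c_1<\Theta,\qquad G(v)=c_1.\tag{11}$$
*For each small $\varepsilon>0$, the following holds for all large $L$. Let $(v_i)_{i\ge0}$ be any sequence in $\{c_1,v\}$ with no two consecutive terms equal to $v$. Then (1) has a solution, with an uncongested linear initial history, whose losses are confined to a sequence of intervals of length $2\bar\tau$ separated by times of order $L$. At the start of the $i$th interval, $|x_1/L-v_i|\le2\varepsilon$.*

*Proof.* By (A), $G$ is strictly increasing near $[v,c_1]$. Put
$$I_1=[c_1-\varepsilon',c_1+\varepsilon'],\qquad I_2=[v-\varepsilon,v+\varepsilon].$$
Take $\varepsilon$ small, and then $\varepsilon'<\rho_1\varepsilon/2$ so small that
$$\begin{gathered}G(v-\varepsilon)<c_1-\varepsilon',\qquad c_1+\varepsilon'<G(v+\varepsilon)<G(c_1-\varepsilon'),\\ c_1+\varepsilon'-\rho_2g_1<v-\varepsilon.\end{gathered}\tag{12}$$
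Let $\Gamma$ consist of the flat histories with $\psi_1(0)+\psi_2(0)=L(\Theta-\varepsilon)$. Let $\phi(\psi)$ be the first coordinate of $\Pi(\psi(0)/L)$. By Lemma 4, loss-free growth changes $\phi$ by $o(1)$. Put $\Gamma_j=\{\psi\in\Gamma:\phi(\psi)\in I_j\}$. On $\Gamma_1\cup\Gamma_2$ all excesses are negative.

*A continuous return map.* Start from $\psi\in\Gamma_1\cup\Gamma_2$. The rates grow until a time $t_0$ at which the excess of edge 1 or of the core reaches zero. Both routers may now lose packets at once, so we use (4) in place of Lemma 5. Edge 2 has no loss, since $\Theta-v<c_2$.

Whichever router comes first, flatness gives $LP_1(t)\ge\gamma(t-t_0)$ on $[t_0,t_0+\tau_*]$. By (5), $x_1$ falls by at least $\gamma_0L$, where $\gamma_0>0$ is independent of $\varepsilon$. Since $\dot x\le K$, all losses have stopped by $t_0+2\bar\tau$. If $\varepsilon<\gamma_0/2$, the total rate at $t_0+3\bar\tau$ is below $L(\Theta-\varepsilon)$ by an amount of order $L$.

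From that time, continue with the loss-free equations until the total rate is $L(\Theta-\varepsilon)$. Call the resulting history $\mathcal P\psi\in\Gamma$. The map $\mathcal P$ is continuous, because the hitting times that define it are transversal. If $\mathcal P\psi\in\Gamma_1\cup\Gamma_2$, the continuation is a true solution of (1), since the rates increase to an uncongested state.

*Stretching.* If $\phi(\psi)\in I_2$ or $\phi(\psi)=c_1-\varepsilon'$, only the core loses packets. Lemma 5 then gives
$$\phi(\mathcal P\psi)=G(\phi(\psi))+o(1).$$
If $\phi(\psi)=c_1+\varepsilon'$, only edge 1 loses packets, and
$$\phi(\mathcal P\psi)=c_1+\varepsilon'-\rho_2g_1+o(1).$$

Say that a path *crosses* $\Gamma_j$ if it lies in $\Gamma_j$ and $\phi$ runs from one end of $I_j$ to the other. By (12) and the intermediate value theorem, a path crossing $\Gamma_1$ has two subpaths whose images cross $\Gamma_1$ and $\Gamma_2$ respectively. A path crossing $\Gamma_2$ has a subpath whose image crosses $\Gamma_1$.

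Begin with a crossing path of linear histories, and select subpaths according to $(v_i)$. Their parameter intervals are compact and nested. Any common point gives the required solution. ∎

*Discussion.* Uncountably many of these sequences are not eventually periodic, so Theorem 1 cannot be extended to all uncongested initial histories. The limit system does not show this behaviour. A tie is a single discontinuity of $R$, whereas the delay equations stretch a neighbourhood of it continuously across an interval of order one.

## 6 An example

Take Reno with the ratios used in the simulations of [4]: $\tau_1:\tau_2=10:11$, $c_1=c_2=1$ and $C=1.97$. Set $u=0$. To four decimals,
$$\kappa_m=0.2318,\qquad g_m=0.2212,\qquad\rho_1=0.5475.$$
Since $T_2/T_1=121/100$, the peaks of set 2 sample the phase of set 1 on a grid of spacing $1/100$. Hence $\Theta^*\ge2-g_1/100>C$, and the parameter is admissible.

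Evaluation gives $G(0.97)\approx0.9949$, $G(1)\approx1.0133$ and $c_1-\rho_2g_1\approx0.90$. So (11) holds, and there are chaotic solutions for every large $L$. Condition (11) is open. For almost every nearby $C$, these solutions therefore coexist with the locking described in Theorem 1.

The values above also show that $G$ has no fixed point in $[0.97,1]$, so the in-phase condition fails. Numerical iteration of $R$ gives a cycle without ties in which $z_1$ alternates between about $0.975$ and $0.998$. Its counts are $(0,0)$ and $(4,3)$. Along this cycle, set 1 backs off six times for every five back-offs of set 2.

## 7 Contributions

We proved synchronisation directly for the non-linear delay model of edge and core routers with intermediate Drop-Tail buffers. At high capacity and for almost all round-trip times, the threshold is oversubscription of the core. Under the hypotheses of Theorems 1 and 2, Reno and Illinois flows converge to stable periodic solutions, and Compound flows lock in frequency. The cycle lengths grow like $L^{1-k}$, and the frequency ratios need not be one to one. Under (A) and (11), overlapping losses also produce chaotic solutions.

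The required size of $L$ depends on the parameters, and we have not estimated it. The results concern the fluid model, in which every lost packet reduces the window. This feature causes the deep back-off of Compound, which packet-level implementations need not share. The corresponding questions for small buffers are not addressed here.
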